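# Repairing EM for truncated mixtures of two Gaussians by truncating further

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagarajan and Panageas showed that population EM for a truncated mixture $\frac12\mathcal N(\mu,\Sigma)+\frac12\mathcal N(-\mu,\Sigma)$ converges globally in dimension one, and that in higher dimensions truncation can create extra fixed points. We ask whether this damage can be undone by discarding more samples, by a rule that does not depend on the unknown mean. It can. For every measurable truncation set, in every dimension, there is a Gaussian-shaped acceptance rule after which EM with a learned mixing weight converges to the truth from a small random start. For bounded means and survival probability $\alpha$, the rule keeps a $\mathrm{poly}(\alpha)$ fraction of the data, independently of the dimension. The number of iterations is polynomial in $1/\alpha$ and $1/|\mu|$ and logarithmic in the dimension. If the set has an interior point, another rule leaves the unmodified EM with exactly three fixed points, for all means at once. The proofs use a density increment argument and correlation inequalities.

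## 1 Introduction

Expectation-Maximization (EM) is the standard method for fitting mixture models, but it is known to converge globally in only a few of them. The basic example is the balanced mixture of two Gaussians with known covariance, where population EM finds the means from almost every start [4, 15]. Xu, Hsu and Maleki [16] extended this to symmetric means with a learned mixing weight. With three components EM can fail [7].

A sample is *truncated* if it is revealed only when it falls in a known set $S$. For a single Gaussian the truncated log-likelihood remains concave, and arbitrary sets can be handled [3]. For mixtures, EM is used with box truncation in [9], and univariate censored mixtures are learned by other methods in [12].

The convergence theory of truncated EM is due to Nagarajan and Panageas [10]. For two symmetric components they prove global convergence for every $S$ when $d=1$. When $d>1$ they prove local convergence, and global convergence provided that $-\mu,0,\mu$ are the only fixed points. They study this condition for rotation invariant sets, and give numerical evidence that it fails for a rectangle. The later gradient variant of EM [11] also has global guarantees for $d=1$ and local ones for $d>1$.

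These works take the truncation as given. However, [10] allows truncation *functions*, and that class is closed under an operation available to the statistician. If each observed sample $x$ is kept with probability $w(x)$, the remaining data come from the same mixture truncated by $wS$. We call this *thinning*, and we ask:

> Can every truncation be thinned, without knowing $\mu$, to one on which randomly initialized EM succeeds? How much data does this cost?

### 1.1 Our results and techniques

A linear change of variables makes $\Sigma=I$. We assume $d\ge2$ and $\mu\neq0$ throughout. Let $f_\mu$ be the density of the mixture, let $S:\mathbb R^d\to[0,1]$ be measurable, and let $\alpha=\int Sf_\mu>0$. *Balanced EM* is the algorithm of [10], and *weighted EM* also updates the mixing weight. A *Gaussian window* is a function
$$w(x)=\exp\Big(-\tfrac12\sum_{j=1}^k(a_j\cdot x-b_j)^2\Big),\qquad k\ge 0 .$$

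**Theorem 1.1 (Arbitrary truncation).** For every $M\ge1$ there is a constant $C=C(M)$ with the following property. For every $d$ and every $S$ there is a Gaussian window $w$, depending only on $S$ and $M$, such that the following hold for all $\mu$ with $0<|\mu|\le M$. Put $Q=\big(2M/(\alpha|\mu|)\big)^C$.

1. The survival probability after thinning satisfies $\int wSf_\mu\ge(\alpha/2)^C$.
2. Let $\beta,\varepsilon\in(0,1)$ and $0<s\le Q^{-1}\beta^{1/2}d^{-1/4}$. Run weighted EM on the thinned data from a uniformly random parameter of norm $s$, in the standardized coordinates of Section 2.2. With probability at least $1-\beta$, its estimates $\lambda_t$ of the mean satisfy
$$\min(|\lambda_t-\mu|,|\lambda_t+\mu|)\le\varepsilon\qquad\text{for all }t\ge Q\log\frac1{s\varepsilon}.$$

The second theorem needs no bound on $\mu$, no small start and no change to the algorithm.

**Theorem 1.2 (Cylinders).** In any orthonormal coordinates $x=(y,z)\in\mathbb R\times\mathbb R^{d-1}$, let
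$$K=\{y_0\le y\le y_1,\ |z|\le r\},\qquad 0\le y_0<y_1\le\infty,\quad 0<r\le\infty .$$
For every $\mu$, balanced EM with truncation set $K$ has exactly the fixed points $-\mu,0,\mu$, and it converges to $\pm\mu$ from almost every start. In particular, every set with nonempty interior has a subset with these properties.

Without thinning, both algorithms can fail.

**Proposition 1.3 (Failure without thinning).** There is a union of six discs in $\mathbb R^2$ for which, with $\mu=(1,0)$, both algorithms have spurious attracting fixed points. From a uniformly random start of norm $s$, they converge to such a point with probability tending to one as $s\to0$.

**Remark 1.4.** Theorem 1.2 covers every halfspace and slab whose interior misses the origin, however small $\alpha$ is. Any other halfspace or slab can be cut down to one of these while keeping half of the observed data. The rectangle $[1,2]\times[-3,1.5]$ of [10] has no extra fixed points once it is trimmed to $[1,2]\times[-1.5,1.5]$.

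For a general set, an inscribed cylinder may keep very little data, a cost that Theorem 1.1 avoids. Like the results of [10], ours concern population EM. The constant $C(M)$ comes from a compactness argument and is not explicit, and we do not bound the time needed to find $w$.

**Technical Overview.** Let $\gamma$ be the standard Gaussian measure. We choose $w$ to nearly maximize $\gamma(wS)/\gamma(w)^{1-\epsilon}$. No further window can then raise the relative density of $S$ by much, and this forces *every* one-dimensional marginal of $wS\gamma$ to be nearly Gaussian. This choice imitates the passage to a "spread" subfamily in combinatorics [1]. Localizing a measure by Gaussian factors is an idea of Eldan [5].

Closeness to a Gaussian does not finish the proof. The window can make the effective signal arbitrarily weak and the weights arbitrarily unbalanced, while the approximation error is a fixed constant. We therefore measure all errors relative to a signal size $N$. From a small start EM acts as a power method, as in [14], and gains log-likelihood of order $N^2$. Above that level we prove a gradient inequality that is uniform in the signal and the weights. For weak signals it rests on the link between likelihood and moment matching (see [8]).

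For Theorem 1.2, a variance inequality aligns any fixed point with $\mu$ in each factor of the cylinder. The FKG inequality then excludes a mismatch of scales between the two factors.

## 2 Background

### 2.1 Truncated Mixtures

We write $\nu(f)=\int f\,d\nu$. The *base measure* of $S$ is $\nu=S\gamma/\gamma(S)$. After truncation, the mixture with means $\pm\lambda$ and weights proportional to $e^{\pm\ell}$ has density proportional to $\cosh(\ell+\lambda\cdot x)$ with respect to $\nu$. We write $P_*$ and $\mathbb E_*$ for the law of the observed data and its expectation.

### 2.2 The Two EM Algorithms

For balanced EM put $\theta=\lambda$ and $\xi=x$. For weighted EM put $\theta=(\ell,\lambda)$ and $\xi=(1,x)$. In both cases the log-likelihood is $L=F-A$, where
$$F(\theta)=\mathbb E_*\log\cosh(\theta\cdot\xi),\qquad A(\theta)=\log\nu(\cosh(\theta\cdot\xi)).$$
Thus $L(0)=0$. The M-step maximizes $\nabla F(\theta_t)\cdot\theta-A(\theta)$. So $\theta_{t+1}=\Phi(\theta_t)$ solves $\nabla A(\theta_{t+1})=\nabla F(\theta_t)$, that is,
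$$\mathbb E_{\theta_{t+1}}[\xi\tanh(\theta_{t+1}\cdot\xi)]=\mathbb E_*[\xi\tanh(\theta_t\cdot\xi)].\tag{2.1}$$

The function $A$ is the log-Laplace transform of the law of $\pm\xi$ and is finite everywhere. Hence $\nabla A$ is a diffeomorphism onto the interior of the convex support of that law [2, Theorem 3.6]. The vector $\nabla F(\theta_t)$ is the mean of an equivalent law, so it lies in this interior. Therefore $\Phi$ is well defined and smooth. Convexity of $F$ gives
$$L(\theta_{t+1})-L(\theta_t)\ge\max_v\{\nabla F(\theta_t)\cdot v-A(\theta_t+v)+A(\theta_t)\}\ge0.\tag{2.2}$$

Weighted EM commutes with invertible affine changes of $x$, since these act linearly on $\xi$. The *standardized coordinates* are $z=\operatorname{Cov}(\nu)^{-1/2}(x-\nu(x))$. They do not depend on $\mu$. In Theorem 1.1 they are computed from the base measure of $wS$.

## 3 Properties of Gaussian Windows

**Definition 3.1.** A probability measure $\nu$ is *$\eta$-Gaussian* if $\big|\log\nu(e^{v\cdot z})-|v|^2/2\big|\le\eta$ whenever $|v|\le1/\eta$.

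**Lemma 3.2 (Choice of window).** For every $\eta>0$ there is $\epsilon>0$ such that, for every $d$ and $S$, some Gaussian window $w$ has the following properties.

1. $\gamma(wS)\ge\gamma(S)^{1/\epsilon}$.
2. The base measure $\nu$ of $wS$ is $\eta$-Gaussian in standardized coordinates.
3. $\frac12\gamma(wS)^2I\preceq\operatorname{Cov}(\nu)\preceq2I$.

*Proof.* Let $J(w)=\gamma(wS)/\gamma(w)^{1-\epsilon}$. Since $S\le1$, we have $J(w)\le\gamma(wS)^\epsilon\le1$. Choose $w$ with $J(w)\ge J(1)=\gamma(S)$ and $(1+\epsilon)J(w)\ge\sup J$. This gives the first claim.

Let $\gamma_w=w\gamma/\gamma(w)$, which is a Gaussian measure. Products of windows are windows, so every window $w'$ satisfies
$$\frac{\nu(w')}{\gamma_w(w')^{1-\epsilon}}=\frac{J(ww')}{J(w)}\le1+\epsilon .$$
Use affine coordinates $z$ in which $\gamma_w$ is standard. For a unit vector $e$, let $f$ be the density of $e\cdot z+G$, where $z\sim\nu$ and $G\sim\mathcal N(0,1)$ are independent. Taking $w'=\exp(-(e\cdot z-y)^2/2)$ gives
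$$f(y)\le g_\epsilon(y):=\frac{1+\epsilon}{\sqrt{2\pi}}\Big(2^{-1/2}e^{-y^2/4}\Big)^{1-\epsilon}.$$
Here $g_0$ is the density of $\mathcal N(0,2)$. By Cauchy–Schwarz,
$$0\le\int e^{ry}(g_\epsilon-f)\,dy\le\Big(\int g_\epsilon-1\Big)^{1/2}\Big(\int e^{2ry}g_\epsilon\Big)^{1/2}.$$
Hence $\int e^{ry}f\to e^{r^2}$ as $\epsilon\to0$, that is, $\nu(e^{r\,e\cdot z})\to e^{r^2/2}$. The convergence is uniform in $d$, $S$, $e$ and bounded $r$.

In particular the mean and variance of $e\cdot z$ tend uniformly to $0$ and $1$. So the mean of $\nu$ tends to $0$ in norm, and its covariance tends to $I$ in operator norm. Standardizing $\nu$ exactly therefore preserves the convergence, which proves the second claim.

Finally, in the original coordinates the covariance $\Gamma$ of $\gamma_w$ satisfies $\Gamma\preceq I$ and $\gamma(w)\le\sqrt{\det\Gamma}$. Thus $\Gamma\succeq\gamma(w)^2I$. For small $\epsilon$ we have just shown that $\frac12\Gamma\preceq\operatorname{Cov}(\nu)\preceq2\Gamma$. ∎

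Call $f$ *$B$-moderate* if it depends only on $\Pi z$, for an orthogonal projection $\Pi$ of rank at most three, and $|f|+|\nabla f|\le Be^{B|\Pi z|}$.

**Lemma 3.3 (Transfer).** Fix $B$. As $\eta\to0$, we have $\nu(f)-\gamma(f)\to0$ uniformly over all dimensions, all $\eta$-Gaussian $\nu$ and all $B$-moderate $f$.

*Proof.* Take a sequence with $\eta\to0$ and constant rank. The Laplace transforms of $\Pi z$ converge to the Gaussian one. So the laws converge weakly, and each exponential moment is eventually bounded. Cut $f$ off outside a large ball, and use that weak convergence is uniform over functions with a common bound and Lipschitz constant. ∎

## 4 EM for Nearly Gaussian Base Measures

Here $\nu$ is a standardized, $\eta$-Gaussian base measure, and all parameters are expressed in standardized coordinates. Put $\tau=\tanh\ell$ and
$$q(z)=\cosh(\lambda\cdot z)+\tau\sinh(\lambda\cdot z),\qquad\text{so that}\quad L=\mathbb E_*\log q-\log\nu(q).$$
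Since $e^{-|\lambda\cdot z|}\le q\le e^{|\lambda\cdot z|}$, this defines $L$ smoothly on $\Omega=[-1,1]\times\mathbb R^d$. A dot denotes a derivative in a direction $(\dot\tau,\dot\lambda)$. The direction is *admissible* if $|\tau|<1$ or $\tau\dot\tau\le0$.

The true parameter is $(\tau_*,\mu)$, with $|\tau_*|<1$ and $0<|\mu|\le M$, and a star marks quantities evaluated there. Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $M$. We take $\eta$ small in terms of $M$. By Lemma 3.3, the first two derivatives of $L$ in $(\tau,\lambda)$ are bounded for bounded $\lambda$, uniformly in $d$.

The linear and quadratic terms of $q$ form the polynomial
$$X=\tau\,\lambda\cdot z+\tfrac12(\lambda\cdot z)^2 .$$
On such polynomials we use the inner product $\langle X,Y\rangle=\operatorname{Cov}_\gamma(X,Y)$. For symmetric $E$ it gives $\|b\cdot z+\frac12z^TEz\|^2=|b|^2+\frac12|E|_F^2$. Set
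$$\Delta=X_*-X,\qquad N=\|X_*\|=\big(\tau_*^2|\mu|^2+\tfrac12|\mu|^4\big)^{1/2}.$$

**Lemma 4.1 (Basic estimates).** There is $R=R(M)\ge M$ such that the following hold.

1. $L\le C|\lambda|$, and $L\ge0$ implies $|\lambda|\le R$.
2. If $|\lambda|,|\lambda'|\le r\le R$, then $(q-q')-(X-X')$ is $r\|X-X'\|$ times a $C$-moderate function. Likewise $\dot q-\dot X$ is $r\|\dot X\|$ times a $C$-moderate function.
3. With $P=q\nu/\nu(q)$,
$$\dot L=\frac{\nu(q)}{\nu(q_*)}\operatorname{Cov}_P\Big(\frac{\dot q}q,\frac{q_*-q}q\Big).\tag{4.1}$$
Moreover $L_*-L\le C\|\Delta\|^2$ when $|\lambda|\le R$.

*Proof.* (1) We have $\mathbb E_*\log q\le\mathbb E_*|\lambda\cdot z|\le C_0|\lambda|$, and $\log\nu(q)\ge\min_\pm\log\nu(e^{\pm\lambda\cdot z})\ge0$. If $|\lambda|\ge R$, convexity bounds this minimum below by $(|\lambda|/R)(R^2/2-\eta)$. This exceeds $C_0|\lambda|$ for large $R$.

(2) Put $b=\tau\lambda\cdot z$ and $v=(\lambda\cdot z)^2$. Then $q-1-X$ equals
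$$h(b,v)=\cosh\sqrt v-1-\frac v2+b\Big(\frac{\sinh\sqrt v}{\sqrt v}-1\Big).$$
This function is entire, and $|\nabla h|\le C(|b|+|v|)e^{\sqrt{|v|}}$. Integrating along a segment gives
$$|h(b,v)-h(b',v')|\le Cr\|X-X'\|e^{C|\Pi z|},$$
where $\Pi$ projects onto the span of $\lambda,\lambda'$. The bound holds for complex $z$, so Cauchy's estimate bounds the gradient as well. The claim on $\dot q$ follows in the same way from the chain rule.

(3) We have $\dot L=(\mathbb E_*-\mathbb E_P)[\dot q/q]$, which is (4.1). Also $L_*-L=\mathrm{KL}(P_*\|P)\le\chi^2(P_*\|P)$, which is at most $C\|\Delta\|^2$ by (2). ∎

### 4.1 Leaving the Origin

**Lemma 4.2 (Escape).** There are $\kappa=\kappa(M)>0$ and a unit vector $v_1$ with the following property. Suppose $|\theta_0|=s>0$, $|\theta_0\cdot v_1|\ge\omega s$ and $s\le c\sqrt{N\omega}$. Then for some $t_0\le CN^{-1}\log(1/s)$ we have $|\theta_{t_0}|\le1$ and $L(\theta_{t_0})\ge2\kappa N^2$.

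*Proof.* Let $H=\nabla_\theta^2L(0)=\mathbb E_*[\xi\xi^T]-I$. For a unit vector $v$,
$$v^THv=\operatorname{Cov}_\nu\big((v\cdot\xi)^2,\,q_*-1\big)/\nu(q_*).$$
By Lemma 4.1, $(q_*-1)/N$ is $C$-moderate. So Lemma 3.3 shows that, as $\eta\to0$, $H$ is within $o(N)$ in operator norm of its value for $\nu=\gamma$, namely
$$\begin{pmatrix}0&\tau_*\mu^T\\ \tau_*\mu&\mu\mu^T\end{pmatrix}.$$
This matrix has one eigenvalue in $[N,2N]$ and all others in $[-N,0]$. Put $\rho=1+N/2$, and recall that $N\le C$ and $I+H\succ0$. For small $\eta$, the top eigenvalue of $H$ is at least $0.9N$, we have $H\succeq-1.1NI$, and the remaining eigenvalues of $I+H$ lie in $(0,\rho^{1/3}]$. Let $v_1$ be the top eigenvector.

For $|\theta|\le1$ we have $\nabla F(\theta)=(I+H)\theta+O(|\theta|^3)$ and $\nabla A(\theta)=\theta+O(|\theta|^3)$. Convexity then gives $|\nabla A(\theta)|\ge\frac12\min(|\theta|,c)$ for all $\theta$. Hence, for $|\theta|\le c$,
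$$|\Phi(\theta)-(I+H)\theta|\le C_1|\theta|^3,\qquad L(\theta)=\tfrac12\theta^TH\theta+O(|\theta|^4).$$

Let $a_t=|\theta_t\cdot v_1|$, and let $b_t$ be the norm of the component of $\theta_t$ orthogonal to $v_1$. Put $r=c_1\sqrt N$ with $c_1$ small, and assume $s\le r\sqrt\omega/8$. Let $t_0$ be the first time that $a_t>r$. We claim that for $t\le t_0$,
$$a_t\ge s\omega\rho^t,\qquad b_t\le a_t/4+s\rho^{t/3}.\tag{4.2}$$
This is true at $t=0$. Whenever it holds, $s^3\rho^t\le s^2a_t/\omega\le r^2a_t/64$, and so
$$b_t\le\tfrac14a_t+\tfrac14(r^2a_t)^{1/3}.\tag{4.3}$$
If also $a_t\le r$, then $C_1|\theta_t|^3\le4C_1r^2a_t\le Na_t/100$. Consequently $a_{t+1}\ge(1+0.89N)a_t$ and $b_{t+1}\le\rho^{1/3}b_t+Na_t/100$. These give
$$b_{t+1}-a_{t+1}/4\le\rho^{1/3}(b_t-a_t/4),$$
which proves (4.2) by induction.

The bound on $t_0$ follows from (4.2) and $\omega\ge s^2$. At time $t_0$ we have $r<a_{t_0}\le Cr$, and (4.3) gives $b_{t_0}\le a_{t_0}/2$. Therefore $L(\theta_{t_0})\ge0.3Nr^2-Cr^4$. For small $c_1$ this is a positive constant times $N^2$, and $|\theta_{t_0}|\le1$. ∎

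### 4.2 A Gradient Inequality

We start with the untruncated case. The next lemma is essentially contained in [16, Theorem 3]. We give a short proof that includes the boundary cases we need. Sign-change arguments for this model also appear in [13].

**Lemma 4.3 (No truncation).** Let $\nu=\gamma$, $\tau,\tau_*\in[-1,1]$ and $\lambda\ne0$. If $\dot L\le0$ in all admissible directions, then $(\tau,\lambda)=\pm(\tau_*,\mu)$.

*Proof.* Under $P_*$ we have $z=\zeta\mu+G$, where $\zeta$ is a sign with mean $\tau_*$ and $G$ is an independent standard Gaussian. By rotating and changing the sign of $(\tau_*,\mu)$, assume $\lambda=\lambda_1e_1$ and $\mu=\mu_1e_1+\mu_2e_2$, with $\lambda_1>0$ and $\mu_1\ge0$.

Suppose $|\tau|<1$, and put $u=\ell+\lambda_1z_1$. Let $\sigma$ be the difference of the densities of $z_1$ under $P_*$ and $P$. Since $\nabla L=0$, it is orthogonal to $1$, $\tanh u$ and $u\tanh u$. Up to a Gaussian factor, $\sigma$ is a combination of $e^{\pm\mu_1z_1}$ and $e^{\pm\lambda_1z_1}$ whose coefficients, ordered by exponent, change sign at most twice. By Descartes' rule for exponential sums, it has at most two zeros or vanishes identically.

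Now $u\tanh u$ is a strictly convex function of $\tanh u$. So if $\sigma\not\equiv0$, some combination of the three test functions has the sign of $\sigma$ almost everywhere, contradicting orthogonality. Hence $\mu_1=\lambda_1$ and $\tau_*=\tau$. The equation in direction $e_2$ then reads $0=\mu_2\mathbb E_*[\zeta\tanh u]=\mu_2\mathbb E_*\tanh^2u$, so $\mu_2=0$.

Suppose $\tau=1$; the case $\tau=-1$ is symmetric. Then $\nabla_\lambda L=0$ gives $\lambda=\tau_*\mu$, and
$$-2\,\partial_\tau L=(\mathbb E_*-\mathbb E_P)\,e^{-2\lambda\cdot z}=\mathbb E\,e^{-2(\zeta-\tau_*)\lambda\cdot\mu}-1 .$$
By Jensen's inequality this is positive unless $|\tau_*|=1$, in which case the claim holds. ∎

**Lemma 4.4 (Gradient inequality).** At every point of $\Omega$ with $L\ge\kappa N^2$, some admissible unit direction satisfies $\dot L\ge cN^4\|\Delta\|$.

*Proof.* Lemma 4.1 gives $cN^2\le|\lambda|\le R$. The quadratic part of $\dot X$ has norm at least $|\lambda||\dot\lambda|$, and its linear part is $(\dot\tau\lambda+\tau\dot\lambda)\cdot z$. Hence $\|\dot X\|\ge c|\lambda|^2\ge cN^4$ in every unit direction. It therefore suffices to find an admissible unit direction with $\dot L\ge c\|\dot X\|\|\Delta\|$.

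If this fails for arbitrarily small $\eta$ and $c$, there is a sequence of examples with $\eta\to0$, $L\ge\kappa N^2$, $\Delta\neq0$ and
$$\dot L\le o(1)\,\|\dot X\|\|\Delta\|\quad\text{in all admissible directions.}\tag{4.4}$$
Choose coordinates and signs as in Lemma 4.3. We use only directions with $\dot\lambda\in\operatorname{span}(e_1,e_2)$. Pass to a subsequence on which $\tau,\tau_*,\lambda_1,\mu_1,\mu_2$ converge.

*Case 1: the limit of $\mu$ is nonzero.* By Lemma 3.3 the limit is a Gaussian example with $L>0$, hence with $\lambda\ne0$, and it satisfies the hypothesis of Lemma 4.3. So $D=|(\tau_*-\tau,\mu-\lambda)|\to0$. The direction $(\tau_*-\tau,\mu-\lambda)/D$ is admissible, and we may assume that it converges. Since $\|\Delta\|\le CD$, (4.4) gives $\limsup\dot L/D\le0$.

On the other hand, by (4.1), $\dot L/D$ converges to $\operatorname{Var}_P(\dot q/q)$ computed in the limit. This variance is positive, because $\dot q(0)=0$ while $\dot X\ne0$. This is a contradiction.

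*Case 2: $\mu\to0$.* In the limit, $0\le L=-\mathrm{KL}(\gamma\|P)$, so $\lambda\to0$ as well. Lemmas 3.3 and 4.1 give
$$\dot L=\langle\dot X,\Delta\rangle+o(\|\dot X\|\|\Delta\|).\tag{4.5}$$
The same expansion holds uniformly on the path $(\tau,r\lambda)$, $0\le r\le1$. Integrating it gives
$$L=\langle X,X_*\rangle-\tfrac12\|X\|^2+o(\|X\|^2+N^2).\tag{4.6}$$

Let $V=\operatorname{span}(z_1,z_1^2)$, which contains $X$. We have the orthogonal decomposition
$$X_*=X_1+\mu_2W_*+\tfrac12\mu_2^2z_2^2,$$
where $X_1=\tau_*\mu_1z_1+\frac12\mu_1^2z_1^2\in V$ and $W_*=z_2(\tau_*+\mu_1z_1)$. The main term of (4.6) equals $\frac12\|X_1\|^2-\frac12\|X-X_1\|^2$. So $L\ge\kappa N^2$ forces $\|X\|=O(N)$ and, eventually, $\|X_1\|^2\ge\kappa N^2$. Since $\|X_1\|\le N\mu_1/|\mu|$ and $\|W_*\|\ge\mu_1$, we obtain
$$\mu_1^2\ge\kappa|\mu|^2,\qquad\|\Delta\|\le C\|X_1\|,\qquad\|\Delta\|\le\|X_1-X\|+C|\mu_2|\|W_*\|.\tag{4.7}$$
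Along a further subsequence, one of the following always holds.

- **$|\tau|<1$.** As $\tau$ and $\lambda_1$ vary, $\dot X$ ranges over $V$. So (4.4) and (4.5) give $\|X_1-X\|=o(\|\Delta\|)=o(\|X_1\|)$. Thus $\lambda_1(\tau,\lambda_1)$ and $\mu_1(\tau_*,\mu_1)$ agree up to relative error $o(1)$. Hence the angle between $W=z_2(\tau+\lambda_1z_1)$ and $W_*$ tends to zero. The directions $\dot\lambda=\pm e_2$ have $\dot X=\pm W$, and $\langle W,\Delta\rangle=\mu_2\langle W,W_*\rangle$. So $|\mu_2|\|W_*\|=o(\|\Delta\|)$. This contradicts the last bound in (4.7).

- **$|\tau|=1$.** Varying only $\lambda$ gives $\dot X=\tau\dot\lambda\cdot z+o(|\dot\lambda|)$. So $|\tau_*\mu-\tau\lambda|=o(\|\Delta\|)$, and therefore $\Delta=\frac12(1-\tau_*^2)(\mu\cdot z)^2+o(\|\Delta\|)$. The direction $(-\tau,\lambda)$ is admissible and has $\dot X=\lambda_1^2z_1^2$. The cosine of the angle between $z_1^2$ and $(\mu\cdot z)^2$ is $\mu_1^2/|\mu|^2\ge\kappa$. By (4.5), this contradicts (4.4). ∎

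## 5 On the Rate of Convergence

We remain in the setting of Lemma 4.2. For $t\ge t_0$, (2.2) gives $L(\theta_t)\ge2\kappa N^2$, so $|\lambda_t|\le R$. Since $\partial_\ell L=(1-\tau^2)\partial_\tau L$, we must keep $\tau_t$ away from $\pm1$ in order to use Lemma 4.4.

**Lemma 5.1 (The weights do not collapse).** Let $\delta=c_2N^4(1-\tau_*^2)|\mu|^2$, with $c_2=c_2(M)$ small. Then $1-|\tau_t|\ge c\delta$ for all $t\ge t_0$.

*Proof.* By symmetry it suffices to bound $1-\tau_t$. Put
$$h_t=1-\tanh(\theta_t\cdot\xi)=(1-\tau_t)e^{-\lambda_t\cdot z}/q_t,\qquad p_t=\mathbb E_{\theta_t}h_t .$$
The first coordinate of (2.1) says that $p_{t+1}=\mathbb E_*h_t$. Hence
$$p_{t+1}\asymp p_t\asymp1-\tau_t,\qquad p_{t+1}-p_t=-(1-\tau_t^2)\,\partial_\tau L(\tau_t,\lambda_t).$$
For $t>t_0$, the other coordinates give $\nabla_\lambda L(\theta_t)=\mathbb E_*[z(h_{t-1}-h_t)]$. Testing against unit vectors shows that this has norm $O(p_t)$.

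Suppose $t>t_0$ and $p_t\le\delta$. The boundary point $(1,\lambda_t)$ is within $C\delta$ of $(\tau_t,\lambda_t)$. So there $L\ge\kappa N^2$ and $|\nabla_\lambda L|\le C\delta$.

At that point we also have $\|\Delta\|\ge c(1-\tau_*^2)|\mu|^2$. Indeed, the quantity $\operatorname{tr}(\lambda\lambda^T)-|\tau\lambda|^2$ vanishes there and equals $(1-\tau_*^2)|\mu|^2$ at the truth. It changes by at most $C\|\Delta\|$, because $\lambda\lambda^T-\mu\mu^T$ has rank at most two.

Lemma 4.4 now gives $-\partial_\tau L(1,\lambda_t)\ge(c/c_2-C)\delta$. For small $c_2$ this implies $\partial_\tau L(\tau_t,\lambda_t)<0$, so $p_{t+1}>p_t$. Since $p_{t_0}\ge c$ and $p_{t+1}\ge cp_t$ always, the lemma follows. ∎

*Proof of Theorem 1.1.* For $|\lambda|\le R+1$ we have $\nabla^2A\preceq CI$ and $|\nabla_\theta L|\le C$. Take $v$ in (2.2) to be a small multiple of $\nabla_\theta L$. With Lemmas 4.4, 5.1 and 4.1, we obtain for $t\ge t_0$
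$$L(\theta_{t+1})-L(\theta_t)\ge c|\nabla_\theta L(\theta_t)|^2\ge c\delta^2N^8\|\Delta_t\|^2\ge c\delta^2N^8\big(L_*-L(\theta_t)\big).$$
The left side is at most $L_*-L(\theta_t)$. Therefore
$$\|\Delta_t\|^2\le C\delta^{-2}N^{-8}\exp\big(-c\delta^2N^8(t-t_0)\big).\tag{5.1}$$
This controls the error in the mean, because $\min_\pm|\lambda_t\pm\mu|^2\le|\lambda_t-\mu||\lambda_t+\mu|\le2\|\Delta_t\|$.

Now return to the original coordinates. Choose $\eta$ so that the preceding results hold with $2M$ in place of $M$, and take $w$ from Lemma 3.2. For $0\le h\le1$, Cauchy–Schwarz shows that each of the numbers $\gamma(h)$ and $\int h\,d\mathcal N(\pm\mu,I)$ is at least $e^{-M^2}$ times the square of the other. So $\gamma(S)\ge e^{-M^2}\alpha^2$. By Lemma 3.2, $\gamma(wS)$ and the survival probabilities of both components under $wS$ are at least $(\alpha/2)^C$. This proves part 1.

In standardized coordinates the true mean is $\operatorname{Cov}(\nu)^{1/2}\mu$, whose norm lies between $(\alpha/2)^C|\mu|$ and $2M$. The shares of the two components in the thinned data are $\asymp1\pm\tau_*$, so $1-\tau_*^2\ge(\alpha/2)^C$. Thus $1/N$, $1/\delta$ and the operator norm of $\operatorname{Cov}(\nu)^{-1/2}$ are bounded by powers of $2M/(\alpha|\mu|)$.

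A uniformly random unit vector $g\in\mathbb R^{d+1}$ satisfies $|g\cdot v_1|\ge\beta/\sqrt{d+1}$ with probability at least $1-\beta$. Lemma 4.2 with this value of $\omega$, followed by (5.1), proves part 2 for $C$ large. ∎

## 6 Convergence on Cylinders

We now consider balanced EM. We use the one-dimensional FKG inequality: two increasing functions of a real random variable are nonnegatively correlated. We also use that, for $\rho'>\rho>0$ and $y>0$, the ratios $\cosh\rho'y/\cosh\rho y$ and $\sinh\rho'y/\sinh\rho y$ strictly increase in $y$, while $\tanh\rho'y/\tanh\rho y$ strictly decreases.

**Definition 6.1.** A probability measure $\nu$ on $\mathbb R^n$, with a density and a finite Laplace transform, is *tame* if it is invariant under orthogonal maps and every tilt $\nu_v\propto e^{v\cdot x}\nu$ satisfies $\operatorname{Cov}(\nu_v)\preceq\operatorname{Cov}(\nu)$.

The following criterion is in the spirit of the GHS inequality [6].

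**Lemma 6.2 (A criterion for tameness).** If such an invariant measure has one-dimensional marginal density $f(y)=g(y^2)$, with $g$ log-concave on $[0,\infty)$, then it is tame.

*Proof.* Let $m(t)$ be the mean of the marginal tilted by $e^{ty}$, and put $G(y)=\int_{|y|}^\infty vf(v)\,dv$. Integration by parts gives
$$\frac{m(t)}t=\frac{\int G(y)\cosh(ty)\,dy}{\int f(y)\cosh(ty)\,dy}.$$
The ratio $G/f=\frac12\int_0^\infty g(y^2+v)/g(y^2)\,dv$ is nonincreasing in $|y|$, with value $+\infty$ where $f=0<G$. So for $k=m(t)/t$, the function $G-kf$ changes sign at most once in $|y|$, from positive to negative. Its integral against $\cosh ty$ is zero, so its integral against $\cosh t'y$ is nonpositive for $t'>t>0$.

Thus $m(t)/t$ is nonincreasing, and $m'(t)\le m(t)/t\le m'(0)$. Every eigenvalue of $\operatorname{Cov}(\nu_v)$ equals $m'(|v|)$ or $m(|v|)/|v|$. ∎

**Lemma 6.3 (A covariance bound).** Let $V$ be symmetric with finite exponential moments, with $\mathbb EV^2=s^2$ and $|V|$ nonconstant. If $\operatorname{Var}U\le s^2$, then
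$$\operatorname{Cov}(U,\tanh U)\le s\tanh s<\mathbb E[Ve^V]/\mathbb E[e^V].$$

*Proof.* Suppose first that $U$ takes two values at distance $D$, with probabilities $p$ and $1-p$. Put $k=2\sqrt{p(1-p)}\le1$, so that the standard deviation is $\sigma=kD/2$. The two values of $\tanh U$ differ by at most $2\tanh(D/2)$. Hence the covariance is at most $\sigma k\tanh(\sigma/k)\le\sigma\tanh\sigma$.

A general law is a mixture of laws with the same mean and at most two atoms. Since $\sigma\tanh\sigma$ is increasing and concave in $\sigma^2$, Jensen's inequality gives the first bound.

For the second, write $\mathbb E\cosh V=\cosh s'$. Then $s'>s$, because $\cosh\sqrt{\cdot}$ is strictly convex. Also $v\sinh v$ is a convex function of $\cosh v$, its derivative being $1+v\coth v$. So $\mathbb E[V\sinh V]/\mathbb E\cosh V\ge s'\tanh s'$. ∎

**Lemma 6.4 (Three fixed points).** Suppose that the symmetrization $\bar\nu$ of the base measure under $x\mapsto-x$ is a product $\nu_1\otimes\nu_2$ of tame measures. Then the only fixed points of balanced EM are $-\mu,0,\mu$.

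*Proof.* In this proof the subscripts $1,2$ denote blocks of coordinates. Let $\mathbb E$ refer to the product measure proportional to $e^{\mu\cdot x}\bar\nu$. Let $m_i(v)$ be the mean of $\nu_i$ tilted by $v$, which is a positive multiple of $v$. Put $u_i=\lambda_i\cdot x_i$ and $u=u_1+u_2$. Since $x\tanh u$ is even, the fixed point equation is
$$\mathbb E[x_i\tanh u]=m_i(\lambda_i),\qquad i=1,2.\tag{6.1}$$
Write $u_i=\epsilon_iY_i$ with $Y_i=|u_i|$, and let $a_i=\tanh Y_i$. The addition formula gives
$$\tanh u=\frac{\epsilon_1a_1(1-a_2^2)+\epsilon_2a_2(1-a_1^2)}{1-a_1^2a_2^2}.\tag{6.2}$$
Let $\lambda\ne0$ be a fixed point. Changing its sign if necessary, assume $T=\mathbb E\tanh u\ge0$.

*Step 1: signs.* If $\lambda_i\ne0$, then (6.1) gives
$$T\,\lambda_i\cdot m_i(\mu_i)+\operatorname{Cov}(u_i,\tanh u)=\lambda_i\cdot m_i(\lambda_i).$$
Condition on the other block, and apply Lemma 6.3 with $V$ distributed as $u_i$ under $\nu_i$. Tameness supplies the variance hypothesis, so the covariance is less than the right side. Hence $T>0$ and $\lambda_i\cdot\mu_i>0$. If instead $\lambda_i=0$, then (6.1) and $T>0$ give $\mu_i=0$.

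*Step 2: directions.* If $\lambda_i\ne0$, write $\mu_i=\rho_i\lambda_i+v$ with $\rho_i>0$ and $v\perp\lambda_i$. By (6.1), $\mathbb E[(v\cdot x_i)\tanh u]=0$.

Suppose $v\ne0$. Reflection along $v$ lets us replace the factor $(v\cdot x_i)e^{v\cdot x_i}$ in this integral by the nonnegative weight $(v\cdot x_i)\sinh(v\cdot x_i)$. Under the resulting product measure, $\epsilon_j$ has conditional mean $\tanh(\rho_jY_j)>0$ given $Y_1,Y_2$, for each nonzero block $j$. By (6.2) the integral is positive, a contradiction. So $\mu_i=\rho_i\lambda_i$.

*Step 3: scales.* Let $\mathbb E_\rho$ refer to $\nu_i$ tilted by $\rho\lambda_i$, and put
$$a_i^*=\tanh(\rho_iY_i),\qquad n_i(\rho)=\mathbb E_\rho[Y_i\tanh\rho Y_i],\qquad r_i=n_i(\rho_i)/n_i(1).$$
By monotonicity of the likelihood ratios, both $r_i-1$ and $\mathbb E[Y_ia_i]-n_i(1)$ have the sign of $\rho_i-1$. If only block $i$ is nonzero, (6.1) says that the second quantity vanishes, and we are done.

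Otherwise, label the blocks so that $|\log r_1|\ge|\log r_2|$, and put $\vartheta=(1-a_2^2)/(1-a_1^2a_2^2)$. By (6.2), the equation $\mathbb E[u_1\tanh u]=n_1(1)=\mathbb E[Y_1a_1^*]/r_1$ becomes
$$0=\mathbb E\Big[Y_1a_1^*\,\vartheta\Big(\frac{a_1}{a_1^*}-\frac1{r_1}\Big)\Big]+\mathbb E\Big[Y_1a_1^*(1-\vartheta)\Big(\frac{a_2^*}{a_2}-\frac1{r_1}\Big)\Big].\tag{6.3}$$

For the first term, fix $Y_2$ and weight the law of $Y_1$ by $Y_1a_1^*$. The function $\vartheta$ increases in $Y_1$. If $\rho_1>1$, then $a_1/a_1^*-1/r_1$ also increases, and its weighted mean is positive because $\mathbb E[Y_1a_1]>n_1(1)$. By FKG the first term is positive. If $\rho_1<1$, the same argument shows that it is negative.

For the second term, we claim that
$$B=\frac{\mathbb E[(1-\vartheta)\,a_2^*/a_2\mid Y_1]}{\mathbb E[1-\vartheta\mid Y_1]}\quad\text{lies between $1$ and $r_2$.}$$
Suppose $\rho_2\ge1$. Then $a_2^*/a_2$ is at least one and nonincreasing in $Y_2$, while $(1-\vartheta)/a_2^2$ increases in $Y_2$. FKG with weight $a_2^2$ gives $1\le B\le\mathbb E[a_2a_2^*]/\mathbb E[a_2^2]$. Next consider
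$$\chi(\rho)=\mathbb E_\rho[\tanh^2Y_2]\cdot\frac{\mathbb E_\rho[Y_2\tanh\rho Y_2]}{\mathbb E_\rho[\tanh Y_2\tanh\rho Y_2]}.$$
The first factor increases in $\rho$. So does the second, since it is the mean of the increasing function $Y_2/\tanh Y_2$ under $\nu_2$ weighted by $\tanh Y_2\sinh\rho Y_2$. Hence $\chi(\rho_2)\ge\chi(1)=n_2(1)$, which says that $\mathbb E[a_2a_2^*]/\mathbb E[a_2^2]\le r_2$. For $\rho_2\le1$ these inequalities reverse. The claim follows.

If $r_1>1$, our labelling gives $B\ge1/r_1$, so the right side of (6.3) is positive. If $r_1<1$, then $B\le1/r_1$, and it is negative. Therefore $r_1=r_2=1$, that is, $\lambda=\mu$. ∎

*Proof of Theorem 1.2.* The symmetrized base measure of $K$ is the product of the Gaussian measures restricted to $\{y_0\le|y|\le y_1\}$ and to $\{|z|\le r\}$. In Lemma 6.2 these correspond to
$$g(v)\propto e^{-v/2}\mathbf 1_{[y_0^2,y_1^2]}(v)\qquad\text{and}\qquad g(v)\propto e^{-v/2}\Pr[\chi^2_{d-2}\le r^2-v].$$
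Both are log-concave, since $\chi_k^2$ has a log-concave density for $k\ge2$, has a decreasing density for $k=1$, and is zero for $k=0$. So Lemma 6.4 applies. When $-\mu,0,\mu$ are the only fixed points, balanced EM converges to $\pm\mu$ from almost every start [10, Theorem 1.2].

Finally, a nonempty open set contains a point $p\neq0$, and hence a small cylinder of the required form with axis $\mathbb Rp$. ∎

### 6.1 Spurious Fixed Points without Thinning

*Proof of Proposition 1.3.* First let $\nu$ be uniform on the six points $(\pm1,0)$ and $(\pm2,\pm1)$. Define $b>0$ by $\cosh b=\cosh2/\cosh1$. On these points $\cosh(bx_2)$ is proportional to $\cosh(x_1)$. So $\ell=0$, $\lambda=(0,b)$ maximizes $L$, with Hessian $-\operatorname{Cov}_*(\xi\tanh bx_2)\prec0$. The Jacobian $(\nabla^2A)^{-1}\nabla^2F$ of $\Phi$ at this point therefore has spectral radius less than one.

On the $\lambda_2$-axis, $L=\mathbb E_*[x_2^2]\log\cosh\lambda_2-\log(\frac13+\frac23\cosh\lambda_2)$. Its derivative is positive on $(0,b)$ and has simple zeros at both ends.

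The Jacobian at the origin is diagonal, with entries $\mathbb E_*[\xi_i^2]/\nu(\xi_i^2)$. Since $x_1^2=1+3x_2^2$ on the support and $\mathbb E_*x_2^2>\nu(x_2^2)$, the entry for $\lambda_2$ exceeds one and is strictly the largest.

Replace the points by small discs of equal Gaussian measure. Then $F$ and $A$ change little in $C^2$ on compact sets, so the attracting fixed point and the stated properties of the axis and the origin persist. By symmetry, $\Phi$ still commutes with changing the sign of any coordinate. So near the origin it multiplies each coordinate by nearly the corresponding diagonal entry.

Suppose the $\lambda_2$-coordinate of $g$ is nonzero. Then the orbit of $sg$ leaves a fixed small ball at a distance from the $\lambda_2$-axis that tends to zero with $s$. On that axis $\Phi$ is increasing, so the segments between the origin and the two spurious attractors lie in their open basins. The proposition follows. ∎

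**Remark 6.5.** The variance condition in Definition 6.1 is not implied by rotation invariance, and rotation invariance alone does not give three fixed points. Let $\nu$ on $\mathbb R^2$ put mass $2/3$ on a tiny centered disc and $1/3$ on a thin annulus of radius one. Then $\operatorname{Cov}_\nu(x_1^2,x_2^2)>0$, so $\mathbb E_*x_2^2>\nu(x_2^2)$ for small $\mu\parallel e_1$. Along the invariant axis $\mathbb Re_2$, the likelihood first increases and then tends to $-\infty$, which produces a further fixed point. Thus Lemma 5.3 of [10] needs an exception for $\lambda\perp\mu$, a case its proof omits. We have not used that lemma.

## 7 Conclusion

Truncation can make EM fail, but the failure can always be repaired by discarding data. For an arbitrary measurable set, a Gaussian window and a learned weight suffice, at a cost polynomial in $\alpha$ and independent of the dimension. For a set with interior, a cylinder restores the three fixed points of the untruncated problem. Some questions remain.

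- **Computation.** Can a suitable window be found efficiently from membership queries to $S$, and how does the best exponent $C(M)$ grow?
- **Balanced EM.** Can the cost be made independent of the dimension without learning the weight?
- **More factors.** Does Lemma 6.4 hold for products of three or more tame measures? This would cover all centered boxes.
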